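# A Short Proof of the Fairness Bound for the Virtual Token Counter

Claude

*Autonomous unpublished manuscript*

## Abstract

The Virtual Token Counter (VTC) of Sheng et al. shares an LLM server among clients by always admitting a request of the queued client with the smallest counter. Its main guarantee is that the services of two backlogged clients differ by at most $2\max(w_pL,\,w_qM)$. Here $w_p$ and $w_q$ are the prices of input and output tokens, $L$ is the maximum input length, and $M$ is the batch capacity. The published proof is a five-case induction resting on a four-case lemma. We replace it with one argument about the last time a client's counter was at or below the queue minimum.

We assume no preemption, and that the requests of a batch, counted at their final lengths, fit in $M$ tokens. The published proof uses such a capacity condition implicitly. We obtain the bound $2\big(w_qM+(w_p-w_q)^+L\big)$. This equals the published bound unless $w_p>w_q>0$ and $L<M$. In that remaining case the published bound is false and ours is attained.

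## 1 Introduction

A server for large language models (LLMs) processes the requests of many clients in one batch. It must keep heavy clients from crowding out the others, although it learns the cost of a request only as the output is produced. Sheng et al. [1] introduced VTC for this purpose. Their main theorem [1, Theorem 4.4] says that two clients that stay backlogged over an interval receive services within $2U$ of each other, where
$$U=\max(w_pL,\;w_qM).$$

The algorithm is brief, but its analysis is not. The analysis tracks the gap between the largest and smallest counters in the queue, and checks this gap against every operation. It must also account for clients that leave the queue and come back.

In this paper, we bound the counter of *every* client, queued or not, by looking back to the last time it was at or below the queue minimum. VTC admits only from the minimum and lifts only up to the minimum. Since that time, therefore, the client has been charged only for requests that shared a single batch.

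Our contributions are as follows. They concern VTC without preemption, with batches that fit in $M$ tokens at their final lengths (Assumption 3.1).

- We give a short, self-contained proof of the bound $2D$, where $D=w_qM+(w_p-w_q)^+L$ (Section 4.2). When $w_p\le w_q$, which is the setting that [1] targets, this is exactly their theorem.
- We deduce that a backlogged client trails any other client by at most $3D$ (Section 4.3). The corresponding constant in [1] is $4U$.
- We show that nothing provable has been given up (Section 5). Whenever $D\ne U$, the bound $2U$ is false. It also fails if $M$ limits only the tokens currently in memory.

## 2 Background

### 2.1 Serving with Continuous Batching

A server with continuous batching [2] keeps a waiting queue $Q$ and a running batch $B$. An execution is a sequence of steps of three kinds.

- **Arrival.** A request joins $Q$.
- **Admission.** A request moves from $Q$ to $B$, and its input is processed.
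- **Decoding.** Each request in $B$ produces one output token, and the finished requests leave.

As in [1], there is no preemption. The durations of the steps play no role, so *time $t$* means the state after $t$ steps. A client is *queued* if it has a request in $Q$.

### 2.2 The Existing Proof

The proof in [1] first shows, in four cases, that the smallest counter in the queue never decreases (their Lemma A.1). It then shows, by an induction with five cases, that the counters of queued clients lie within $U$ of each other (their Lemma 4.3).

That invariant says nothing about a client outside the queue, so a returning client needs its own argument. The argument given treats the counter as unchanged during the absence, although the client's running requests are still being charged. A bound on all counters avoids the issue.

## 3 Definition of Fairness

| Notation | Meaning |
|---|---|
| $w_p,\ w_q\ge 0$ | prices of an input token and an output token |
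| $M$ | capacity of a batch, in tokens |
| $L$ | maximum input length, $1\le L\le M$ ($L_{input}$ in [1]) |
| $W_i(s,t)$ | service of client $i$ between times $s$ and $t$ |
| $c_i(t)$ | counter of client $i$ |
| $U$ | $\max(w_pL,\,w_qM)$ |
| $D$ | $w_qM+(w_p-w_q)^+L$, where $x^+=\max(x,0)$ |

### 3.1 Measurement of Service

We use the accounting of [1]. Admitting a request with input length $\ell$ gives its client service $w_p\ell$. Each output token gives its client service $w_q$. Every request has at least one input token and one output token.

In [1], $M$ is the number of tokens that fit in a running batch, and space is set aside for tokens not yet generated. We make this precise.

**Assumption 3.1 (Capacity).** At all times, the input lengths and final output lengths of the requests in $B$ sum to at most $M$.

The server need not know output lengths to ensure this. It can reserve each request's output cap.

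### 3.2 Fairness for Backlogged Clients

**Definition 3.2 (Backlog).** A client is *backlogged from $t_1$ to $t_2$* if it is queued at each of the times $t_1,\dots,t_2$.

Fairness asks for a bound on $|W_f(t_1,t_2)-W_g(t_1,t_2)|$, independent of the interval, for all clients $f$ and $g$ backlogged from $t_1$ to $t_2$.

## 4 Proving Fairness

### 4.1 Virtual Token Counter

Let $A$ be the set of queued clients. While $Q$ is empty, let $A$ consist of the client that left $Q$ last (initially, any client). Define the *floor*
$$v=\min_{i\in A}c_i .$$
In this notation, VTC [1, Algorithm 2] starts all counters at $0$ and follows three rules.

1. **Lift.** When a request of client $u$ arrives, set $c_u\leftarrow\max(c_u,v)$, and then enqueue the request.
2. **Select.** At an admission, take the earliest request of a queued client $k$ with $c_k=v$. Ties are broken arbitrarily.
3. **Charge.** Add all service to the counter of the client that receives it.

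Rule 1 covers both lifting branches of the original pseudocode. It does nothing to a client that is already queued. Our proof does not depend on when the server chooses to admit.

### 4.2 Fairness for Backlogged Clients in VTC

The first lemma records what one batch can cost.

**Lemma 4.1.** *Under Assumption 3.1, if no request of client $i$ is admitted between times $s$ and $t$, except possibly in the first step, then $W_i(s,t)\le D$.*

*Proof.* The requests that contribute to $W_i(s,t)$ are all in $B$ together, at time $s$ or $s+1$. At most one input is charged. Let $\ell\le L$ be its length, with $\ell=0$ if there is none. The outputs total at most $M-\ell$ tokens, so $W_i(s,t)\le w_p\ell+w_q(M-\ell)\le D$. ∎

The second lemma is the core of the argument.

**Lemma 4.2.** *The floor never decreases. Under Assumption 3.1, $c_i(t)\le v(t)+D$ for every client $i$ and time $t$.*

*Proof.* Counters never decrease, and a client enters $A$ only by an arrival, with its counter at least $v$. So $v$ never decreases.

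Let $s\le t$ be the last time with $c_i(s)\le v(s)$. There is one, since time $0$ qualifies. A lift that changes $c_i$ *ends* at a time with $c_i\le v$, and an admission of $i$ *starts* at such a time. Hence between $s$ and $t$ no lift changes $c_i$, and only the first step can be an admission of $i$. By Lemma 4.1,
$$c_i(t)=c_i(s)+W_i(s,t)\le v(s)+D\le v(t)+D. \qquad ∎$$

The main theorem follows.

**Theorem 4.3 (Backlogged clients).** *Under Assumption 3.1, if $f$ and $g$ are backlogged from $t_1$ to $t_2$, then VTC guarantees*
$$|W_f(t_1,t_2)-W_g(t_1,t_2)|\le 2D.$$
*If $w_p\le w_q$, or $w_q=0$, or $L=M$, the right side equals $2\max(w_pL,\,w_qM)$.*

*Proof.* A queued client is never lifted, so $W_f(t_1,t_2)-W_g(t_1,t_2)$ is the change in $c_f-c_g$ from $t_1$ to $t_2$. At both times the two counters lie in $[v,v+D]$, by the definition of $v$ and Lemma 4.2. So $|c_f-c_g|\le D$ at both times, and the change is at most $2D$ in absolute value. In the three listed cases, $D$ and $U$ are both equal to $w_qM$, $w_pL$ and $\max(w_p,w_q)M$, respectively. ∎

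This completes the proof of the fairness bound. The remaining results are not needed for it, and their proofs are in Appendix A.

**Remark 4.4.** Assumption 3.1 enters only through Lemma 4.1, so the bound $2D$ holds for any memory model and constant $D$ that satisfy that lemma. The published proof needs the same fact. Its decoding case asserts that a counter grows by at most $w_qM$ from the client's last admission onward.

### 4.3 Fairness for Non-backlogged Clients in VTC

Because Lemma 4.2 covers clients outside the queue, it also improves the constant $4U$ of [1, Theorem 4.9] to $3U$ whenever $D=U$.

**Corollary 4.5.** *Under Assumption 3.1, if $f$ is backlogged from $t_1$ to $t_2$, then every client $g$ satisfies*
$$W_f(t_1,t_2)\ge W_g(t_1,t_2)-3D.$$

## 5 Limits of the Bound

Theorem 4.3 differs from the published statement in two ways. It has a larger constant for some prices, and it states a capacity assumption. We show that the published statement needs both corrections.

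### 5.1 Token Prices

**Proposition 5.1.** *Let $1\le\ell\le L$ and $\ell<M$. Some execution of VTC satisfying Assumption 3.1 has two backlogged clients whose services differ by $2\big(w_p\ell+w_q(M-\ell)\big)$.*

The only case in which Theorem 4.3 does not give $2U$ is $w_p>w_q>0$ with $L<M$. There, $\ell=L$ gives a difference of exactly $2D$. Moreover $D>U$, because
$$D-w_qM=(w_p-w_q)L>0,\qquad D-w_pL=w_q(M-L)>0.$$
So Theorem 4.3 proves the published bound for every choice of $w_p,w_q,L,M$ for which it is true.

**Example 5.2.** The failure does not depend on tie-breaking or on how memory is counted. Take $M=100$, $L=60$, $w_p=2$ and $w_q=1$, so that $2U=240$. All requests arrive at the start and have input length $60$, so no two can run together. The outputs of $f$ have lengths $40,38,40,40$, and those of $g$ have lengths $39,40,40$.

Once the first request of each client has finished, in either order, $(c_f,c_g)=(160,159)$. The next three requests are forced, and lead to
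$$(160,319),\qquad(318,319),\qquad(478,319).$$
During the last two, both clients are backlogged. Client $f$ receives $318>240$, and $g$ receives nothing.

### 5.2 Batch Capacity

One could instead let $M$ limit only the tokens stored at each moment. A long request could then grow into space released by short ones. Let $H_n=1+\frac12+\dots+\frac1n$, and let $L_{output}$ be the maximum output length.

**Proposition 5.3.** *Replace Assumption 3.1 by the condition that the inputs and already generated outputs in $B$ never exceed $M$ tokens.*

*(a) The services of two backlogged clients differ by at most $2\big(w_pL+w_qM\,H_{L_{output}}\big)$.*

*(b) For $M\ge2$ and $L=L_{output}=M-1$, some execution of VTC has two backlogged clients whose services differ by at least $w_qM(H_M-2)$. This exceeds $2U$ if $w_p\le w_q$, $w_q>0$ and $M\ge31$.*

## 6 Related Works

**Fairness in packet and CPU scheduling.** Comparing every backlogged flow with one monotone virtual time is the classical method of self-clocked fair queueing [3] and start-time fair queueing [4]. The floor $v$ plays that role here, as the minimum virtual runtime does in the Linux Completely Fair Scheduler. Our proof adapts this method, with one batch in place of one packet.

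**The analysis of VTC.** The closest work is [1] itself, and we know of no other proof of its bound. The monotonicity of the minimum and the final comparison of counters at the two endpoints come from that paper. Its decoding case also looks back, to a client's last admission. Our change is to look back to the last time with $c_i\le v$, and to do so for all clients. This handles admissions, lifts, decoding and returns to the queue together, and it removes the induction.

**Other fair LLM schedulers.** Cao et al. [5] prove a service bound for a deficit-based scheduler that exploits shared prefixes. They already bound the cost of a batch by a sum, $w_pL+w_qM$ in our notation, which is at least $D$. Equinox [6] and Justitia [7] use different schedulers and different notions of fairness.

## 7 Conclusion

When batches fit in memory at their final lengths, no VTC counter is ever more than one batch's cost above a floor that only rises. This fact gives the published fairness bound for all parameters for which it holds, and the exact bound for the others.

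## A Proofs of the Supplementary Results

**Proof of Corollary 4.5.** Put $\Delta=v(t_2)-v(t_1)\ge0$. By Lemma 4.2,
$$W_f(t_1,t_2)=c_f(t_2)-c_f(t_1)\ge\Delta-D.$$
If $g$ is never queued from $t_1$ to $t_2$, then $W_g(t_1,t_2)\le D$ by Lemma 4.1. Otherwise, let $t'$ be the first time in this range at which $g$ is queued. Lemma 4.1 gives $W_g(t_1,t')\le D$. Since $c_g(t')\ge v(t')\ge v(t_1)$, Lemma 4.2 gives
$$W_g(t',t_2)\le c_g(t_2)-c_g(t')\le\Delta+D.$$
In both cases $W_g(t_1,t_2)\le\Delta+2D\le W_f(t_1,t_2)+3D$. ∎

**Proof of Proposition 5.1.** Before any admission, $f$ and $g$ each submit three requests with input length $\ell$ and output length $M-\ell$. These run one at a time, and each costs $K=w_p\ell+w_q(M-\ell)$. VTC may serve them in the order $g,f,f$, since the counters $(c_f,c_g)$ then pass through
$$(0,0),\quad(0,K),\quad(K,K),\quad(2K,K).$$
While the two requests of $f$ are served, both clients are backlogged. Client $f$ receives $2K$, and $g$ receives nothing. ∎

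**Proof of Proposition 5.3.** (a) Consider the contributing requests in the proof of Lemma 4.1. Each one that takes part in the $j$-th decoding step after time $s$ holds at least $j$ tokens, so at most $M/j$ of them take part. None takes part once $j>L_{output}$. They therefore produce at most $M H_{L_{output}}$ tokens. Lemma 4.1 thus holds with the constant $w_pL+w_qMH_{L_{output}}$, and Remark 4.4 applies.

(b) For $k=1,\dots,\lfloor M/2\rfloor$, client $f$ submits a request with input length $1$ and output length $\lfloor M/k\rfloor-1$. No other client is present, and all these requests are admitted before any decoding. The $j$-th decoding step involves exactly the requests with $k\le M/(j+1)$. Each holds $j+1$ tokens at the end of that step, so the memory limit is respected.

Before the first decoding step, $f$ and $g$ each submit a request with input length $M-1$ and output length $1$. Such a request cannot be decoded alongside any other, so both clients stay backlogged until the batch is empty. In this interval $g$ receives nothing, and $f$ receives
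$$w_q\sum_{k=1}^{M}\big(\lfloor M/k\rfloor-1\big)\;\ge\;w_qM(H_M-2),$$
where the terms with $k>M/2$ are zero. Finally, $U=w_qM$ when $w_p\le w_q$, and $H_M>4$ for $M\ge31$. ∎
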